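\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Fix}{\mathsf{Fix}}

\begin{document}

\title{Global convergence and sample complexity of a relaxation of the Douglas--Rachford algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper gives a global analysis of Thao's algorithm $T_\lambda$, which interpolates between alternating projections ($\lambda=0$) and the Douglas--Rachford algorithm ($\lambda=1$).
For a closed set and a convex set which need not intersect, we find the exact angle threshold below which $T_\lambda$ is a descent method.
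Below it, for semialgebraic and coercive problems, the iterates converge from every initial point. Above it there can be attracting cycles.
We then consider the recovery of $s$-sparse vectors in $\Rbb^n$ from $m$ Gaussian measurements.
We determine, up to absolute constants, all $\lambda$ for which the algorithm converges for all data and recovers every sparse signal, from every initial point.
Alternating projections need $m\asymp (n^2s\log(n/s))^{1/3}$ measurements for this, and Douglas--Rachford never achieves it.
The best relaxation needs $m\asymp (ns\log(n/s))^{1/2}$.
This order is attained by $\lambda=1-2\sqrt{m/n}$, with an accelerated global linear rate and stability under noise.
\end{abstract}

\section{Introduction}

The two basic projection methods for finding a point in $A\cap B$ have opposite defects when $A$ is not convex.
The method of alternating projections (AP) is stable, but it stalls at points which are not solutions.
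The Douglas--Rachford algorithm (DR) does not stall, but it has no fixed points once noise makes the problem inconsistent.
Relaxations such as RAAR \cite{Luk05,Luk08} are meant to avoid both defects. So is the operator
\begin{equation}\label{e:T}
T_\lambda=P_A\big((1+\lambda)P_B-\lambda\id\big)-\lambda(P_B-\id),\qquad \lambda\in[0,1],
\end{equation}
of Thao \cite{Tha18}, who observed that it converges on undersampled, inconsistent sparse feasibility problems.

The available theory does not show that a relaxation achieves this aim.
The nonconvex results in \cite{DinJanLuk25,LukMar20,Tha18,ThaSolVer21} are local; see \cite{DinBen25} for a numerical study of the avoidance of bad local minima.
Li and Pong \cite{LiPon16} and Themelis and Patrinos \cite{ThePat20} proved global convergence of a damped DR iteration, but for stepsizes at which every fixed point of AP survives (Remark \ref{r:fix}).
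For sparse feasibility with $m$ equations in $\Rbb^n$, Hesse, Luke and Neumann \cite[Theorem 3.15]{HesLukNeu14} proved global convergence of AP under a restricted isometry condition which forces $m>n/2$.

This paper shows that $T_\lambda$ does achieve the aim, and determines when.
Our first result concerns a closed set $A$ and a closed convex set $B$.
If the squared cosine of the angle between the secants of $A$ and the span of the normals of $B$ is less than
\begin{equation}\label{e:mulambda}
\mu_\lambda:=\frac{(1-\lambda)^2}{1-\lambda+2\lambda^2},
\end{equation}
then $T_\lambda$ decreases an explicit merit function, whether or not the sets intersect. The number $\mu_\lambda$ cannot be increased.
The condition asks the sets to be close to parallel, so it is of the opposite kind to transversality. Undersampling is what makes it hold.

Our main result concerns $s$-sparse vectors and $m\ll n$ Gaussian measurements.
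We call $T_\lambda$ \emph{reliable} if it converges for all data and all initial points, and its limit is the signal whenever the data are exact.
Up to absolute constants, $T_\lambda$ is reliable if and only if
\begin{equation}\label{e:window}
\sqrt{\frac mn}\ \lesssim\ 1-\lambda\ \lesssim\ \frac mn\sqrt{\frac{m}{s\log(n/s)}}.
\end{equation}
On the DR side of this window there are stable cycles, and on the AP side there are attracting false fixed points.
For $m$ between $(ns\log(n/s))^{1/2}$ and $(n^2s\log(n/s))^{1/3}$, the window is nonempty but contains neither of the two classical methods.
The result also marks the limits of the family \eqref{e:T}.
No fixed $\lambda$ is reliable at the order $m\asymp s\log(n/s)$, which suffices for $\ell_1$ minimization \cite{CanTao05} and for hard thresholding with long steps \cite{BluDav09}.

Section \ref{s:prelim} fixes the notation and describes the fixed points.
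Section \ref{s:descent} proves global convergence (Theorem \ref{t:global}) and the sharpness of \eqref{e:mulambda} (Proposition \ref{p:polygon}).
Section \ref{s:sparse} gives deterministic criteria for recovery (Theorems \ref{t:exact} and \ref{t:rate}) and for the two kinds of failure (Propositions \ref{p:false} and \ref{p:cycle}).
Section \ref{s:random} combines them to prove \eqref{e:window} (Theorem \ref{t:main}).

\section{Notation and preliminary results}\label{s:prelim}

Throughout, $\Ebb$ is a finite dimensional Euclidean space, $A\subset\Ebb$ is closed and has at least two points, and $B\subset\Ebb$ is nonempty, closed and convex.
The projector $P_A$ may be set-valued, and all statements hold for every selection.
We write
\[
\gamma:=1-\lambda,\qquad r(x):=x-P_Bx,
\]
and denote by $Q$ the orthogonal projector onto the linear span of $\{r(x)\mid x\in\Ebb\}$.
If $B=\{x\mid Mx=b\}$ with $M$ of full row rank, then $Q=M^T(MM^T)^{-1}M$, which does not depend on $b$.
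If $B=\{x\mid Mx\in C\}$ with $C$ closed and convex, then $\range Q\subset\range M^T$.

An \emph{orbit} is a sequence with $x_{k+1}\in T_\lambda x_k$. In full, this reads
\[
p_k=P_Bx_k,\quad v_k=x_k-p_k,\quad y_k=p_k-\lambda v_k,\quad a_k\in P_Ay_k,\quad x_{k+1}=a_k+\lambda v_k.
\]
If $B$ is affine, then $p_{k+1}=P_Ba_k$, and hence
\begin{equation}\label{e:momentum}
v_{k+1}=\lambda v_k+r(a_k),\qquad y_{k+1}=a_k-r(a_k)-\lambda v_{k+1}.
\end{equation}
Conversely, if $v_k\in\range Q$ and $a_k\in P_Ay_k$ satisfy \eqref{e:momentum}, then $x_{k+1}:=a_k+\lambda v_k$ is an orbit.
Since $r$ is the gradient of $\frac12\dist^2(\cdot,B)$, the recursion \eqref{e:momentum} is a projected form of Nesterov's method with momentum $\lambda$.

\begin{definition}[secant constants]
The numbers $\mu_-$ and $\mu_+$ are the infimum and the supremum of $\norm{Qd}^2/\norm{d}^2$ over all nonzero $d\in A-A$.
\end{definition}

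\begin{proposition}[fixed points]\label{p:fix}
For $\lambda\in[0,1)$,
\[
\Fix T_\lambda=\big\{a+\tfrac{\lambda}{\gamma}r(a)\ \big|\ a\in P_A\big(a-\tfrac1\gamma r(a)\big)\big\}.
\]
\end{proposition}

\begin{proof}
At a fixed point we have $p+v=a+\lambda v$, that is, $a=p+\gamma v$. Therefore $P_Ba=p$, $v=r(a)/\gamma$ and $y=a-v$.
Conversely, take $a$ as in the statement and put $v=r(a)/\gamma$ and $x=a+\lambda v=P_Ba+v$.
Convexity of $B$ gives $P_Bx=P_Ba$. Hence $y=a-v$ and $x\in T_\lambda x$.
\qed\end{proof}

\begin{remark}\label{r:fix}
The condition $a\in P_A(a-\tau r(a))$ becomes more restrictive as $\tau$ grows; compare \cite{BecEld13,Luk08}.
The fixed points of AP correspond to $\tau=1$, and those of $T_\lambda$ to $\tau=1/\gamma$.
Those of DR applied to $\frac12\dist^2(\cdot,B)$ and the indicator function of $A$ correspond to $\tau$ equal to the stepsize.
The global results of \cite{LiPon16,ThePat20} require $\tau<1$, so they remove no fixed point of AP.
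\end{remark}

We use the following convergence principle, in which $\partial$ is the limiting subdifferential.

\begin{lemma}\label{l:KL}{\rm\cite[Theorem 2.9]{AttBolSva13}}
Let $\mathcal V$ be proper, lower semicontinuous and semialgebraic, and let $c_1,c_2>0$. Suppose that for all $k$
\[
\mathcal V(\zeta_{k+1})+c_1\norm{\zeta_{k+1}-\zeta_k}^2\le\mathcal V(\zeta_k),\qquad
\dist(0,\partial\mathcal V(\zeta_{k+1}))\le c_2\norm{\zeta_{k+1}-\zeta_k}.
\]
Suppose also that $\zeta_k\to\bar\zeta$ and $\mathcal V(\zeta_k)\to\mathcal V(\bar\zeta)$ along a subsequence.
Then $\sum_k\norm{\zeta_{k+1}-\zeta_k}<\infty$.
\end{lemma}

\section{$T_\lambda$ as a descent method}\label{s:descent}

In this section $\lambda\in[0,1)$. Along an orbit put $d_k:=a_k-a_{k-1}$ and $w_k:=v_k-v_{k-1}$ for $k\ge1$.
From $p_k+v_k=a_{k-1}+\lambda v_{k-1}$ we obtain
\begin{equation}\label{e:ident}
\begin{gathered}
a_{k-1}-p_k=\gamma v_k+\lambda w_k,\qquad y_k=a_{k-1}-v_k-\lambda w_k,\\
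p_{k+1}-p_k=d_k+\lambda w_k-w_{k+1}.
\end{gathered}
\end{equation}
The merit function is the squared gap plus a kinetic term,
\[
V_k:=\frac{\norm{a_{k-1}-p_k}^2+\lambda^2\norm{w_k}^2}{\gamma}.
\]

\begin{lemma}[descent inequality]\label{l:descent}
For every orbit and every $k\ge1$ we have $\norm{w_{k+1}}\le\norm{Qd_k+\lambda w_k}$ and
\[
V_{k+1}\le V_k-\norm{d_k}^2+\frac{\norm{Qd_k}^2}{\mu_\lambda}-\lambda^2(1+\lambda)\Big\|w_k-\frac{Qd_k}{\gamma}\Big\|^2.
\]
\end{lemma}

\begin{proof}
Write $d,v,w,w'$ for $d_k,v_k,w_k,w_{k+1}$. Put $q=Qd$ and
\[
u=Q(p_{k+1}-p_k)=q+\lambda w-w'.
\]
The vectors $v,w,w'$ lie in $\range Q$.
By \eqref{e:ident}, the inequality $\norm{y_k-a_k}\le\norm{y_k-a_{k-1}}$ says that
\begin{equation}\label{e:I1}
2\ip{v}{q}\le-\norm d^2-2\lambda\ip qw.
\end{equation}
Since $v$ is normal to $B$ at $p_k$ and $v+w'$ is normal to $B$ at $p_{k+1}$,
\begin{equation}\label{e:I2}
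0\le-\ip vu\le\ip{w'}{u}.
\end{equation}
In particular $\norm{w'}\le\norm{w'+u}=\norm{q+\lambda w}$.

By \eqref{e:ident}, $V_k=\gamma\norm v^2+2\lambda\ip vw+\frac{2\lambda^2}{\gamma}\norm w^2$. Hence
\[
V_{k+1}-V_k=2\ip vq-2\ip vu+\frac{1+\lambda^2}{\gamma}\norm{w'}^2-\frac{2\lambda^2}{\gamma}\norm w^2.
\]
By \eqref{e:I2} and $(1+\lambda^2)/\gamma\ge1$, the two middle terms add up to at most $\frac{1+\lambda^2}{\gamma}\norm{w'+u}^2$.
Together with \eqref{e:I1} this yields
\begin{align*}
V_{k+1}-V_k+\norm d^2
&\le-2\lambda\ip qw+\frac{1+\lambda^2}{\gamma}\norm{q+\lambda w}^2-\frac{2\lambda^2}{\gamma}\norm w^2\\
&=\frac{1+\lambda^2}{\gamma}\norm q^2+\lambda^2(1+\lambda)\Big(\frac2\gamma\ip qw-\norm w^2\Big).
\end{align*}
Now complete the square and use $(1+\lambda^2)\gamma+\lambda^2(1+\lambda)=1-\lambda+2\lambda^2$.
\qed\end{proof}

The passage from a descent inequality to convergence follows the scheme of \cite{AttBolSva13,LiPon16}.

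\begin{theorem}[global convergence of $T_\lambda$]\label{t:global}
Suppose that $\mu_+<\mu_\lambda$, and let $(x_k)$ be any orbit.
\begin{enumerate}[(i)]
\item We have $\sum_k\norm{x_{k+1}-x_k}^2<\infty$, and every cluster point of $(x_k)$ belongs to $\Fix T_\lambda$.
\item Suppose in addition that $A$ and $B$ are semialgebraic and that the set $\{a\in A\mid\dist(a,B)\le t\}$ is bounded for every $t$.
Then $(x_k)$ has finite length and converges to a point of $\Fix T_\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i). Put $\Delta_k=(d_k,\lambda w_k,w_{k+1})$. Since $\norm{Qd_k}^2\le\mu_+\norm{d_k}^2$, Lemma \ref{l:descent} provides $c>0$ with
\begin{equation}\label{e:decrease}
V_{k+1}+c\norm{\Delta_k}^2\le V_k.
\end{equation}
The first claim follows because $V_k\ge0$ and $x_{k+1}-x_k=d_k+\lambda w_k$. The second follows because $T_\lambda$ has a closed graph.

(ii). Let $\iota$ denote the indicator function, and put
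\[
\mathcal V(a,p,z)=\iota_A(a)+\iota_B(p)+\frac{\norm{a-p}^2+\norm z^2}{\gamma},\qquad \zeta_k=(a_{k-1},p_k,\lambda w_k).
\]
Then $\mathcal V(\zeta_k)=V_k\le V_1$, so $(\zeta_k)$ is bounded. The function $\mathcal V$ is continuous on its closed domain.
By \eqref{e:ident},
\[
\zeta_{k+1}-\zeta_k=(d_k,\ d_k+\lambda w_k-w_{k+1},\ \lambda w_{k+1}-\lambda w_k).
\]
Since $\lambda\ne1$, this is the image of $\Delta_k$ under a fixed invertible linear map.
The vector $y_k-a_k$ is a proximal normal to $A$ at $a_k$, and $v_{k+1}$ is normal to $B$ at $p_{k+1}$.
Adding twice these normals to the gradient of the smooth part of $\mathcal V$ and using \eqref{e:ident}, we find
\[
2\Big(\frac{w_{k+1}}{\gamma}-d_k-\lambda w_k,\ -\frac{\lambda w_{k+1}}{\gamma},\ \frac{\lambda w_{k+1}}{\gamma}\Big)\in\partial\mathcal V(\zeta_{k+1}).
\]
This vector is $O(\norm{\Delta_k})$. In view of \eqref{e:decrease}, Lemma \ref{l:KL} applies.
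Finally, $x_k=p_k+(a_{k-1}-p_k-\lambda w_k)/\gamma$ is a linear function of $\zeta_k$.
\qed\end{proof}

We next show that the threshold is exact for every $\lambda$.

\begin{proposition}[sharpness of $\mu_\lambda$]\label{p:polygon}
Let $\lambda\in(0,1)$ and $\mu'>\mu_\lambda$. There are a finite set $A$ and a plane $B$ in $\Rbb^4$ with $\mu_+<\mu'$ for which $T_\lambda$ has a nonconstant attracting periodic orbit.
\end{proposition}

\begin{proof}
The function $\kappa(\sigma)=\lambda^2\sigma/(\gamma(\gamma-\sigma))$ increases on $(0,\gamma)$ and equals $1/2$ at $\mu_\lambda<\gamma$.
Choose $\sigma\in(\mu_\lambda,\min\{\mu',\gamma\})$ with $1/2<\kappa(\sigma)<3/2$.
Identify $\Rbb^4$ with $\mathbb C^2$, put $\theta=2\pi/N$, and let
\[
A=\{a_k:=(e^{ik\theta},0)\mid k\in\mathbb Z\},\qquad B=(\mathbb C\nu)^\perp,\qquad \nu=(\sqrt\sigma,\sqrt{1-\sigma}).
\]
Then $\mu_+=\sigma$. The vectors $v_{k+1}=\sqrt\sigma\,e^{ik\theta}\nu/(1-\lambda e^{-i\theta})$ solve \eqref{e:momentum}.
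The first coordinate of $y_{k+1}$ is $e^{ik\theta}H$, where
\[
H=1-\sigma-\frac{\lambda\sigma}{1-\lambda e^{-i\theta}}=\Big(1-\frac\sigma\gamma\Big)\big(1+i\kappa(\sigma)\theta+O(\theta^2)\big).
\]
For large $N$ we have $|\arg H-\theta|<\theta/2$, so $a_{k+1}$ is the unique projection of $y_{k+1}$ on $A$.
This gives an orbit of period $N$. Near its $k$th point, $T_\lambda$ is the contraction $x\mapsto a_k+\lambda Qx$.
\qed\end{proof}

\section{Applications to sparse feasibility}\label{s:sparse}

We now consider
\begin{equation}\label{e:sparse}
A=\{x\in\Rbb^n\mid\norm x_0\le s\},\qquad B=\{x\in\Rbb^n\mid Mx=b\},
\end{equation}
where $1\le s\le n/3$ and $M\in\Rbb^{m\times n}$ has rank $m$.
We write $x(i)$ for the entries of $x$, $x_S$ for the vector obtained by setting the entries outside $S$ to zero, and $Q_{SS}$ for a principal submatrix.
Thus $a_k=(y_k)_{S_k}$, where $S_k$ indexes $s$ entries of $y_k$ of largest modulus.
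The \emph{sampling ratio} and the \emph{restricted isometry constant} are
\[
\mu:=\frac mn,\qquad \delta:=\max_{|S|\le3s}\norm{\mu^{-1}Q_{SS}-\id}.
\]
We have $(1-\delta)\mu\le\mu_-\le\mu_+\le(1+\delta)\mu$.
If $v\in\range Q$, then $\norm{v_S}^2=\ip{v}{Qv_S}$, and therefore
\begin{equation}\label{e:restrict}
\norm{v_S}^2\le\mu_+\norm v^2\qquad(v\in\range Q,\ |S|\le2s).
\end{equation}

\begin{definition}[reliability]
$T_\lambda$ is \emph{reliable} for $M$ if every orbit converges for every $b$, and its limit is $\bar x$ whenever $b=M\bar x$ with $\bar x\in A$.
\end{definition}

A periodic orbit, or a fixed point, is called \emph{strict} if the set $S_k$ is uniquely determined by $y_k$ for every $k$.

\begin{lemma}\label{l:strict}
Let $\mu_->0$ and $\lambda\in[0,1]$. Every orbit starting sufficiently near a strict periodic orbit follows the same sets $S_k$, and its distance from the periodic orbit does not increase.
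If $\lambda<1$, this distance tends to zero.
\end{lemma}

\begin{proof}
For fixed $S_k=S$ the map $x_k\mapsto x_{k+1}$ is affine. Let $L$ be its linear part and let $D$ be the map $x\mapsto x_S$. As in \cite{Tha18},
\[
(1+\lambda)L-\lambda\id=\big((1+\lambda)D-\lambda\id\big)\big(\id-(1+\lambda)Q\big).
\]
Both factors are symmetric with eigenvalues in $\{1,-\lambda\}$, so $\norm L\le1$.
If $\lambda<1$, the product preserves the norm of $x$ only if $Qx=0$ and $Dx=x$, which forces $x=0$. In that case $\norm L<1$.
The claims follow by induction, since $S_k$ is locally constant at each point of a strict orbit.
\qed\end{proof}

The next theorem combines a condition for convergence with a condition which excludes false fixed points.
Cartis and Thompson \cite{CarTho15} used this two-step approach for hard thresholding.
For related estimates on critical points of low-rank problems, see \cite{UscVan20}.

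\begin{theorem}[exact recovery]\label{t:exact}
Let $\lambda\in[0,1)$ and $\mu_->0$. Then $T_\lambda$ is reliable provided that
\begin{equation}\label{e:exact}
\mu_+<\mu_\lambda\qquad\text{and}\qquad\frac1{\mu_-}-\frac1{\mu_+}<\frac{2}{1-\lambda}.
\end{equation}
The same holds if $A$ is the set of matrices of rank at most $s$ in $\Rbb^{n_1\times n_2}$, with the Frobenius norm and $s\le\min\{n_1,n_2\}$.
\end{theorem}

\begin{proof}
Since $\dist(a,B)\ge\sqrt{\mu_-}\norm a-\dist(0,B)$ on $A$, Theorem \ref{t:global} gives convergence for every $b$.
Let $b=M\bar x$ with $\bar x\in A$. We must show that $\bar x$ is the only fixed point.

In the sparse case, let $\Pi$ be the restriction to $s$ indices which include the support of $\bar x$.
In the matrix case, let $\Pi$ be left multiplication by $P_{\bar U}$, where $\bar U$ is an $s$-dimensional space containing the columns of $\bar x$.
We claim that for $a\in P_Ay$, $N=y-a$ and $f=a-\Pi a$,
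\begin{equation}\label{e:exchange}
\ip Nf=0,\qquad\norm{\Pi N}\le\norm f.
\end{equation}
For vectors, $N$ and $f$ have disjoint supports. Moreover $\Pi N$ consists of discarded entries of $y$, and $f$ of equally many retained ones.
For matrices, $a$ is a truncated singular value decomposition of $y$. Hence $aN^T=0$, which gives the equality.
Let $U$ be the span of the $s$ retained left singular vectors, and $\sigma_s$ the $s$th singular value of $y$. Since $\dim U=\dim\bar U$,
\[
\norm{\Pi N}\le\sigma_s\norm{P_{\bar U}P_{U^\perp}}_F=\sigma_s\norm{P_{\bar U^\perp}P_U}_F\le\norm f.
\]

Now take $a$ as in Proposition \ref{p:fix} and put $e=a-\bar x=f+\Pi e$, so that $N=-Qe/\gamma$.
The span $E$ of the orthogonal vectors $f$ and $\Pi e$ lies in $A-A$.
Hence $G=P_EQ|_E$ has its spectrum in $[\mu_-,\mu_+]$, and $e=-\gamma G^{-1}P_EN$.
By \eqref{e:exchange}, $P_EN\perp f$ and $\norm{P_EN}\le\norm{\Pi N}\le\norm f$.
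With $c=(\mu_-^{-1}+\mu_+^{-1})/2$ we obtain
\[
\norm f^2=\ip fe=-\gamma\ip{f}{(G^{-1}-c\id)P_EN}\le\frac\gamma2\Big(\frac1{\mu_-}-\frac1{\mu_+}\Big)\norm f^2.
\]
By \eqref{e:exact}, $f=0$. Then $P_EN=0$ and $e=0$, so the fixed point is $\bar x$.
\qed\end{proof}

In the rest of the paper the sets are those of \eqref{e:sparse}.
At the price of worse constants, we next obtain a rate which is valid from the first iteration, together with an error bound for inexact data.

\begin{theorem}[global linear rate and stability]\label{t:rate}
Suppose that $\gamma\ge2\sqrt\mu$ and $\delta\le\eta/168$, where $\eta:=\mu/\gamma$.
Then $T_\lambda$ is reliable. Moreover, for every $b$, every $\bar x\in A$ and every orbit,
\begin{equation}\label{e:rate}
\norm{a_k-\bar x}\le\frac{11}{\eta}\Big(1-\frac\eta8\Big)^k\big(\norm{a_0-\bar x}+2\norm{v_0}\big)+\frac{169}{\eta\sqrt\mu}\dist(\bar x,B).
\end{equation}
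\end{theorem}

\begin{proof}
Note that $\eta\le\gamma/4\le1/4$.
We have $\mu_+<2\mu\le\gamma^2/2\le\mu_\lambda$ and $\mu_-^{-1}-\mu_+^{-1}\le2\delta/(\mu(1-\delta^2))<2/\gamma$.
Thus Theorem \ref{t:exact} gives reliability.

Let $\norm x_{(s)}:=\max_{|S|=s}\norm{x_S}$. This is a norm, and it is monotone in the moduli of the entries.
Put $e_k=a_k-\bar x$ and $\xi=r(\bar x)$. Then $r(a_k)=\mu e_k+u_k$, where
\[
u_k=(Q-\mu\id)e_k+\xi,\qquad\norm{u_k}_{(s)}\le\mu\delta\norm{e_k}+\norm\xi_{(s)}.
\]
As is customary for momentum methods (see \cite{GhaFeyJoh15}), we change variables. Put $g_k=\lambda^2v_k/\gamma$ and $z_k=e_k-g_k$. Then \eqref{e:momentum} becomes
\begin{equation}\label{e:zg}
\begin{aligned}
y_{k+1}-\bar x-g_{k+1}&=z_k-\eta(z_k+g_k)-u_k/\gamma,\\
g_{k+1}&=\lambda g_k+\lambda^2\big(\eta(z_k+g_k)+u_k/\gamma\big).
\end{aligned}
\end{equation}
Define $\nu_k(i)=\max\{|z_k(i)|,2|g_k(i)|\}$, so that $|e_k(i)|\le\frac32\nu_k(i)$.
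Since $\lambda+3\eta\le1-\eta$, the equations \eqref{e:zg} show that both $|(y_{k+1}-\bar x-g_{k+1})(i)|$ and $2|g_{k+1}(i)|$ are at most
\[
\tilde\nu(i):=(1-\eta/2)\nu_k(i)+2|u_k(i)|/\gamma.
\]

Fix a set $I$ of $s$ indices which contains the support of $\bar x$, and write $S=S_{k+1}$. There are three cases.
\begin{itemize}
\item If $i\in S$, then $a_{k+1}(i)=y_{k+1}(i)$, so $\nu_{k+1}(i)\le\tilde\nu(i)$.
\item If $i\notin S\cup I$, then $z_{k+1}(i)=-g_{k+1}(i)$, so again $\nu_{k+1}(i)\le\tilde\nu(i)$.
\item If $i\in I\setminus S$, then $\nu_{k+1}(i)\le\tilde\nu(i)+|y_{k+1}(i)|$.
\end{itemize}
Put $F_k=\norm{(\nu_k)_{I^c}}_{(s)}$ and $G_k=\norm{(\nu_k)_I}$. By the choice of $S$,
\[
\norm{(y_{k+1})_{I\setminus S}}\le\norm{(y_{k+1})_{S\setminus I}}=\norm{(e_{k+1})_{S\setminus I}}\le\tfrac32F_{k+1}.
\]
We also have $\norm{e_k}\le\frac32(F_k+G_k)$. With $\varepsilon_k=3\eta\delta(F_k+G_k)+2\norm\xi_{(s)}/\gamma$ it follows that
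\[
F_{k+1}\le(1-\eta/2)F_k+\varepsilon_k,\qquad G_{k+1}\le(1-\eta/2)G_k+\varepsilon_k+\tfrac32F_{k+1}.
\]
Let $U_k=G_k+6F_k/\eta$. Using $(1+\eta/4)(1-\eta/2)\le1-\eta/4$ and $6/\eta+5/2\le7/\eta$, we get
\[
U_{k+1}\le\Big(1-\frac\eta4\Big)U_k+\frac7\eta\varepsilon_k\le\Big(1-\frac\eta4+21\delta\Big)U_k+\frac{14}{\mu}\norm\xi_{(s)}.
\]
Since $21\delta\le\eta/8$,
\[
\norm{e_k}\le\tfrac32U_k\le\tfrac32(1-\eta/8)^kU_0+\frac{168}{\eta\mu}\norm\xi_{(s)}.
\]
Finally, $U_0\le\frac7\eta(\norm{e_0}+2\norm{g_0}_{(s)})$. By \eqref{e:restrict}, $\norm{g_0}_{(s)}\le\norm{v_0}$ and $\norm\xi_{(s)}\le\sqrt{(1+\delta)\mu}\,\dist(\bar x,B)$. This proves \eqref{e:rate}.
\qed\end{proof}

\begin{remark}
For $\lambda=1-2\sqrt\mu$ the rate in \eqref{e:rate} is $1-\sqrt\mu/16$.
For comparison, consider an exact solution whose support $S$ has $s$ elements.
Near it, each eigenvalue $\sigma\approx\mu$ of $Q_{SS}$ contributes the roots of $t^2-(1+\lambda)(1-\sigma)t+\lambda(1-\sigma)$ to the spectrum of the iteration; see \cite[Appendix A.2]{SheLia25} for the analysis of two subspaces.
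So AP and DR have rates no better than $1-O(\mu)$, even locally.
\end{remark}

We turn to the two obstructions. The first arises when $\lambda$ is too small.

\begin{proposition}[false fixed points]\label{p:false}
Let $\delta\le1/2$ and $\mu\le1/4$. Fix a set $I$ of $s$ indices, with indicator vector $\one_I$.
Let $\vartheta$ be the $2s$th largest modulus among the entries of $Q\one_I$ outside $I$, and put
\[
\varrho_0=\max\Big\{\frac12\sqrt{\frac sm},\ \frac\vartheta\mu-2\delta^2\Big\}.
\]
If $\gamma>2\mu\max\{1,1/\varrho_0\}$, then there is $\bar x$ supported in $I$ such that, for $b=M\bar x$, $T_\lambda$ has an attracting fixed point different from $\bar x$.
\end{proposition}

\begin{proof}
Let $e$ minimize $\psi(e)=\frac12\norm{Qe}^2-\ip{\one_I}{e}$ subject to $\norm{e_{I^c}}_0\le s$. A minimizer exists because $\mu_->0$.
Put $\bar x=-e_I$, $a=e_{I^c}$ and $b=M\bar x$, so that $r:=r(a)=Qe$.
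Let $S\subset I^c$ be a set of $s$ indices containing the support of $a$. Optimality gives $r_I=\one_I$ and $r_S=0$.

We first show that $\varrho:=\max_{j\notin I}|r(j)|$ is at least $\varrho_0$.
By \eqref{e:restrict}, $s\le\mu_+\norm r^2\le2\mu(s+n\varrho^2)$, whence $\varrho^2\ge s/(4m)$.
Next let $W=I\cup S$. From $Q_{WW}e=\one_I$ we get
\[
\norm{e-\one_I/\mu}\le\delta\norm e\le2\delta\sqrt s/\mu.
\]
There is a set $J$ of $s$ indices outside $W$ on which $|Q\one_I|\ge\vartheta$.
The block of $Q$ with rows in $J$ and columns in $W$ has norm at most $\mu\delta$.
Hence $\sqrt s\,\varrho\ge\norm{r_J}\ge\sqrt s\,(\vartheta/\mu-2\delta^2)$, as required.

Take $i\in S$, and $j\notin W$ with $|r(j)|=\varrho$.
Replacing $e(i)$ by $0$ and $e(j)$ by $-r(j)/\mu_+$ is feasible. It changes $\psi$ by at most $\frac12(\mu_+a(i)^2-\varrho^2/\mu_+)$.
Therefore $|a(i)|\ge\varrho/\mu_+\ge\varrho/(2\mu)$.

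The entries of $a-r/\gamma$ thus have modulus at least $\varrho/(2\mu)$ on $S$. Elsewhere their modulus is at most $\max\{1,\varrho\}/\gamma<\varrho/(2\mu)$.
By Proposition \ref{p:fix}, $x=a+\lambda r/\gamma$ is a strict fixed point, and it attracts by Lemma \ref{l:strict}.
It differs from $\bar x$ because $r(x)=r/\gamma\ne0$.
\qed\end{proof}

The second obstruction arises when $\lambda$ is too large.
The cycle in Proposition \ref{p:polygon} used a specially designed pair of sets. We now need a cycle for the sparsity set and a given matrix.
In it, two coordinates take turns in the last available place of the support. The excluded one gathers momentum while the other completes a swing.

\begin{proposition}[stable cycles]\label{p:cycle}
There is an absolute constant $\epsilon\in(0,1/2)$ with the following property. Suppose that
\[
\delta\le\epsilon,\qquad\sqrt\mu\le\epsilon,\qquad0\le\gamma\le\epsilon\sqrt\mu,
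\]
and that some column of $Q$ has $s$ off-diagonal entries which form a vector of norm at most $\epsilon\mu^{3/2}$.
Then for some $b$ there is a nonconstant strict periodic orbit.
In particular, the orbits from a nonempty open set of initial points do not converge.
\end{proposition}

\begin{proof}
All constants implied by $O(\cdot)$ are absolute. Matrices are measured in the operator norm, so nothing depends on $s$ or $n$.
Put $h=\sqrt\mu$. After renumbering, the column in the hypothesis is the first, and its small entries are in rows $2,\dots,s+1$.
Let $W=\{1,\dots,s+1\}$ and $G=Q_{WW}/\mu$. Take $b=M\bar x$, where $\bar x$ is supported in $W$ and equals $(1,\beta,R,\dots,R)$ there.
The numbers $\beta\in[1/2,2]$ and $R$ will be chosen below. For $i\in\{1,2\}$ write $i'=3-i$.

We prescribe the supports periodically: \emph{phase} $i$ lasts $L_i$ steps, during which $S_k=W\setminus\{i'\}$.
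We solve the resulting affine recursion, and then choose $L_1,L_2,\beta$ so that $P_A$ selects exactly these supports.

\emph{Step 1: the recursion.}
Put $e_k=a_k-\bar x$. We look for $v_k$ in the form $-Q\omega_k/h$ with $\omega_k\in\Rbb^W$. Then \eqref{e:momentum} holds if
\[
\omega_{k+1}=\lambda\omega_k-he_k,\qquad y_{k+1}=a_k+h^{-1}Q\big(\lambda^2\omega_k-(1+\lambda)he_k\big).
\]
For bounded states $(e_k,\omega_k)$ the definition of $\delta$ gives
\begin{equation}\label{e:increment}
y_{k+1}(j)=a_k(j)+h\omega_k(j)+O(\epsilon h)\qquad(1\le j\le n),
\end{equation}
where $\omega_k$ is extended by zero. On $\Rbb^W\times\Rbb^W$ define
\[
K(e,\omega)=\big(G(\lambda^2\omega-(1+\lambda)he),\ -e-\tfrac\gamma h\omega\big),\qquad K^0(e,\omega)=(\omega,-e).
\]
Then $K=K^0+O(\epsilon)$.
Let $K_i$ and $K_i^0$ be these matrices with the row of $e(i')$ replaced by zero. Let $Z_i$ be the affine map which overwrites $e(i')$ by $-\bar x(i')$.
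With $t_i=hL_i$, phase $i$ acts on the state by
\begin{align*}
\Psi_i&=(\id+hK_i)^{L_i-1}\circ Z_i\circ(\id+hK)\\
&=\exp\Big(\frac{t_i-h}{h}\log(\id+hK_i)\Big)\circ Z_i\circ(\id+hK).
\end{align*}
The last expression is defined for real $t_i$.
For bounded $t_i$, its coefficients and their $t_i$-derivatives differ by $O(\epsilon)$ from those of $\Psi_i^0=\exp(t_iK_i^0)\circ Z_i$.
Its coefficients are Lipschitz functions of $G$, with an absolute constant.

\emph{Step 2: the limiting cycle.}
Let $\rho\in(2,2.1)$ solve $\tan\rho=-\rho$. Let $t=(t_1,t_2)$ range over a small fixed neighborhood of $t^*=(2\rho,2\rho)$.
The map $\Psi^0_2\circ\Psi^0_1$ acts separately on each pair $(e(j),\omega(j))$.
For $j\ge3$ it is a rotation by $t_1+t_2\in(8,8.4)$. For $j=1,2$ its linear part has eigenvalues $0$ and $\cos t_j$.
So the identity minus its linear part has a uniformly bounded inverse.
Consequently $\Psi_2\circ\Psi_1$ has a unique fixed point. As a $C^1$ function of $t$, it is within $O(\epsilon)$ of the fixed point of $\Psi^0_2\circ\Psi_1^0$.

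The limiting solution vanishes for $j\ge3$. At time $\tau$ of phase $i$ it satisfies
\[
a(i)=\bar x(i)\chi_i(\tau),\qquad\omega(i)=\bar x(i)\chi_i'(\tau),\qquad\chi_i(\tau)=1-\cos\tau+\rho_i\sin\tau.
\]
During the other phase $\omega(i)$ grows with slope $\bar x(i)$. Periodicity gives
\[
\rho_i=\frac{t_{i'}+\sin t_i}{1-\cos t_i},\qquad\chi_i(t_i)=2+t_{i'}\cot\frac{t_i}2.
\]
At $t=t^*$ we have $\rho_i=\rho$. The function $\chi_i$ is then positive on $(0,2\rho)$ and vanishes at the endpoints, with slopes $\rho$ and $-\rho$.
During phase $i$, the quantity $\omega(i')/\bar x(i')$ runs from $-\rho$ to $\rho$.
The Jacobian of $t\mapsto(\chi_1(t_1),\chi_2(t_2))$ at $t^*$ is $-\rho\Lambda$, where
\[
\Lambda=\begin{pmatrix}1+\alpha&\alpha\\ \alpha&1+\alpha\end{pmatrix},\qquad\alpha=\rho^{-2}<\frac14.
\]

\emph{Step 3: choice of $L_1$, $L_2$ and $\beta$.}
For the periodic solution of Step 1, let $Y_i(t,\beta)$ be the value of $y(i)/\bar x(i)$ at the first step after phase $i$.
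The formulas above define it for real $t$, and $Y_i=\chi_i(t_i)+O(\epsilon)$ in $C^1$.

Let $\hat Y_i$ be the same quantity after the off-diagonal entries of the first row and column of $G$ are replaced by zero.
By hypothesis this changes $G$ by at most $\epsilon h$, so $Y=\hat Y+O(\epsilon h)$.
The modified system splits into two parts, one linear in $\bar x(1)$ and the other linear in $\bar x(2)$. Hence $\hat Y$ does not depend on $\beta$.
Step 2 applies to the modified system as well, so by the inverse function theorem $\hat Y$ has a zero $t^\circ=t^*+O(\epsilon)$.
For $L\in\mathbb Z^2$ put $z=-\Lambda(L-t^\circ/h)$. As long as $z=O(1)$,
\begin{equation}\label{e:Y}
Y_i(hL,\beta)=h\rho\,\big(z_i+O(\epsilon)\big)\qquad\text{for all }\beta\in[1/2,2].
\end{equation}

The values of $z_1+z_2$ form a progression with step $1+2\alpha<3/2$.
Adding $(1,-1)$ to $L$ preserves $z_1+z_2$ and changes $z_1-z_2$ by $-2$. We can therefore choose $L$ with
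\[
\tfrac38\le z_1+z_2\le\tfrac{15}8,\qquad|z_1-z_2|\le1.
\]
Define $\beta>0$ by $\beta-1/\beta=z_1-z_2$, and put $\beta_i=\bar x(i')/\bar x(i)$.
Then $0.61\le\beta_i\le1.62$ and $2\le\beta_1+\beta_2\le\sqrt5<9/4$. Since $z_1-\beta_1=z_2-\beta_2$, we conclude that
\begin{equation}\label{e:z}
\beta_i-\tfrac{15}{16}\le z_i\le\beta_i-\tfrac1{16}\qquad(i=1,2).
\end{equation}

\emph{Step 4: the prescribed supports are selected.}
Since $hL=t^*+O(\epsilon)$, the periodic solution is, phase by phase, within $O(\epsilon)$ of the limiting solution for $t^*$.
Consider phase $i$, and measure the entries of $y$ in units of $h\rho\,\bar x(i)$.
By \eqref{e:increment}, \eqref{e:Y} and \eqref{e:z}, the following hold up to errors $O(\epsilon)$.
\begin{itemize}
\item At the first step, $y(i)=1$ and $|y(i')|=\beta_i|z_{i'}|\le0.97$.
\item At every later step, $|y(i')|\le\beta_i$.
\item At the second step $y(i)=2$, and at the last step $y(i)=z_i+1$. Both values are at least $\beta_i+1/16$.
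\item At every step, $y(j)=0$ for $j\notin W$.
\end{itemize}
By \eqref{e:increment} and the shape of $\chi_i$, the entry $y(i)=a(i)$ increases during a fixed initial fraction of the phase and decreases during a fixed final fraction.
In between it is of order $1/h$ in our units. So from the second step on, its minimum is attained at the second or the last step.
For small $\epsilon$, therefore, $y(i)$ strictly exceeds $|y(i')|$ and all $|y(j)|$ with $j\notin W$ throughout the phase.

The solution $(e_k,\omega_k)$ does not depend on $R$. The entries $y(3),\dots,y(s+1)$ thus equal $R+O(1)$, and they dominate when $R$ is large.
We have found a nonconstant strict periodic orbit. The last assertion follows from Lemma \ref{l:strict}.
\qed\end{proof}

\section{Random measurements}\label{s:random}

Let $M$ have independent standard Gaussian entries. Then $Q$ is the projector onto a uniformly distributed $m$-dimensional subspace of $\Rbb^n$. Put
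\[
\ell:=s\log(n/s).
\]
The phrase \emph{with high probability} means with probability tending to one as $n\to\infty$, uniformly over the stated range of $s$ and $m$.

\begin{lemma}\label{l:gauss}
Suppose that $C\ell\le m\le cn$, where $c$ is a sufficiently small and $C$ a sufficiently large absolute constant.
Then the following hold with high probability.
\begin{enumerate}[(i)]
\item $\delta\le22\sqrt{\ell/m}$.
\item For $I=\{1,\dots,s\}$, the number $\varrho_0$ of Proposition \ref{p:false} is at least $\frac14\sqrt{\ell/m}$.
\item The first column of $Q$ satisfies the hypothesis of Proposition \ref{p:cycle}.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $s\le n/3$, we have $\ell\ge\max\{s,\log n\}$. In particular $n/s\ge C/c$ is large.

(i). This is the usual net argument; compare \cite{BarDav08}.
For a fixed unit vector $x$ and $0<t<1$, the probability that $|\norm{Qx}^2-\mu|>t\mu$ is at most $2e^{-mt^2/12}$ \cite{DasGup03}.
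The unit sphere of $\Rbb^{3s}$ has a $\frac14$-net of at most $9^{3s}$ points.
The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on such a net.
Since $\binom n{3s}9^{3s}\le e^{9\ell}$, the probability that $\delta>2t$ is at most $2e^{9\ell-mt^2/12}$.
For $t=11\sqrt{\ell/m}$ this is at most $2/n$.
In the rest of the proof we intersect with the event (i), on which $\delta\le1/2$, and we take $c\le1/4$.

(ii). By \eqref{e:restrict}, $\norm{(Q\one_I)_{I^c}}^2\ge(1-\mu_+)\mu_-s\ge\mu s/4$.
By rotation invariance, the direction of this vector is distributed as $g/\norm g$, with $g$ standard Gaussian in $\Rbb^{n-s}$.
The number of $j$ with $g(j)^2\ge\log(n/s)$ is binomial. As $n/s$ is large, its mean is at least $(n-s)(s/n)^{2/3}$, which exceeds $4s$ and tends to infinity.
By Chebyshev's inequality, with high probability there are at least $2s$ such indices and $\norm g^2\le2n$.
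Hence $\vartheta/\mu\ge\sqrt{\ell/(8m)}$. For large $C$, (i) gives $2\delta^2\le\frac1{10}\sqrt{\ell/m}$, and (ii) follows.

(iii). The off-diagonal part of the first column has norm at most $\sqrt{2\mu}$. Its direction is distributed as $g/\norm g$, now with $g$ in $\Rbb^{n-1}$.
The number of $j$ with $|g(j)|\le\epsilon\sqrt\mu/2$ is binomial with mean at least $\epsilon\sqrt{mn}/12$.
This mean tends to infinity, and it exceeds $2s$ if $c$ is small.
So with high probability there are $s$ such indices and $\norm g^2\ge n/2$.
The corresponding entries of the column have norm at most $\epsilon\mu\sqrt{s/n}\le\epsilon\mu^{3/2}$.
\qed\end{proof}

We can now prove the main result.

\begin{theorem}[the window of reliable parameters]\label{t:main}
There are absolute constants $c,C>0$ with the following property.
Let $1\le s\le n/3$ and $C\ell\le m\le cn$. With high probability, the following statements hold simultaneously for all $\lambda\in[0,1]$.
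\begin{enumerate}[(i)]
\item If
\[
2\sqrt{\frac mn}\le1-\lambda\le c\,\frac mn\sqrt{\frac m\ell},
\]
then $T_\lambda$ is reliable and satisfies \eqref{e:rate}.
The first inequality alone ensures that every orbit converges for every $b$.
\item If $1-\lambda\le c\sqrt{m/n}$, then for some $b$ the orbits from a nonempty open set of initial points do not converge.
\item If $1-\lambda\ge C\frac mn\sqrt{m/\ell}$, then for some $s$-sparse $\bar x$ and the exact data $b=M\bar x$, the orbits from a nonempty open set of initial points converge to a point other than $\bar x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Work on the event of Lemma \ref{l:gauss}. Decrease $c$ and increase $C$ so that $c\le\min\{\epsilon^2,1/(22\cdot168)\}$ and $C\ge(22/\epsilon)^2$.
Then $\delta\le\epsilon$ and $\sqrt\mu\le\epsilon$.

(i). The first inequality gives $\mu_+<2\mu\le\mu_\lambda$. Since also $\mu_->0$, Theorem \ref{t:global} applies.
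The second gives $\delta\le22c\mu/\gamma\le\eta/168$, so Theorem \ref{t:rate} applies.

(ii). This follows from Proposition \ref{p:cycle}.

(iii). We have $2\mu\max\{1,1/\varrho_0\}\le8\mu\sqrt{m/\ell}<\gamma$, so Proposition \ref{p:false} applies.
\qed\end{proof}

\begin{corollary}[sample complexity]\label{c:sample}
There are absolute constants $c',C'>0$ such that the following hold on the event of Theorem \ref{t:main}.
\begin{enumerate}[(i)]
\item DR is not reliable.
\item AP is reliable if $m\ge C'(n^2\ell)^{1/3}$, and it is not reliable if $m\le c'(n^2\ell)^{1/3}$.
\item If $m\ge C'\sqrt{n\ell}$, then $T_\lambda$ is reliable for $\lambda=1-2\sqrt{m/n}$, and \eqref{e:rate} holds with rate $1-\frac1{16}\sqrt{m/n}$.
If $m\le c'\sqrt{n\ell}$, then $T_\lambda$ is not reliable for any $\lambda\in[0,1]$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i) and (ii), put $\lambda=1$ and $\lambda=0$ in Theorem \ref{t:main}.
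For (iii), note that the ratio of $\frac mn\sqrt{m/\ell}$ to $\sqrt{m/n}$ is $m/\sqrt{n\ell}$.
The interval in Theorem \ref{t:main}(i) is nonempty if this ratio is at least $2/c$.
Parts (ii) and (iii) of the theorem cover all $\lambda$ if the ratio is at most $c/C$.
\qed\end{proof}

\begin{remark}
The two obstructions are not specific to Gaussian matrices. Let $M$ be any matrix with $\delta\le\epsilon$ and $\sqrt\mu\le\epsilon$.
Proposition \ref{p:false} gives false fixed points whenever $1-\lambda>4\mu\sqrt{m/s}$.
The $s$ smallest off-diagonal entries of a column of $Q$ have squared norm at most $4s\mu/n$, so the column hypothesis of Proposition \ref{p:cycle} holds once $m\ge2\sqrt{ns}/\epsilon$.
For random rows of a real orthogonal matrix with entries $O(n^{-1/2})$, such as the discrete cosine transform, $\delta$ is $O(\sqrt{s/m})$ up to logarithmic factors \cite{RudVer08}.
For such matrices and $m\ge2\sqrt{ns}/\epsilon$, the window \eqref{e:window} is therefore correct up to logarithmic factors.
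\end{remark}

\begin{remark}
The cycles in Theorem \ref{t:main}(ii) occur for inconsistent data.
We do not determine how many measurements are needed when $1-\lambda\ll\sqrt{m/n}$ and only exact data are allowed.
Nor do we treat parameters $\lambda$ which vary along the iteration.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AttBolSva13}
Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods. Math. Program. \textbf{137}, 91--129 (2013)

\bibitem{BarDav08}
Baraniuk, R., Davenport, M., DeVore, R., Wakin, M.: A simple proof of the restricted isometry property for random matrices. Constr. Approx. \textbf{28}, 253--263 (2008)

\bibitem{BecEld13}
Beck, A., Eldar, Y.C.: Sparsity constrained nonlinear optimization: optimality conditions and algorithms. SIAM J. Optim. \textbf{23}, 1480--1509 (2013)

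\bibitem{BluDav09}
Blumensath, T., Davies, M.E.: Iterative hard thresholding for compressed sensing. Appl. Comput. Harmon. Anal. \textbf{27}, 265--274 (2009)

\bibitem{CanTao05}
Cand\`es, E.J., Tao, T.: Decoding by linear programming. IEEE Trans. Inform. Theory \textbf{51}, 4203--4215 (2005)

\bibitem{CarTho15}
Cartis, C., Thompson, A.: A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing. IEEE Trans. Inform. Theory \textbf{61}, 2019--2042 (2015)

\bibitem{DasGup03}
Dasgupta, S., Gupta, A.: An elementary proof of a theorem of Johnson and Lindenstrauss. Random Structures Algorithms \textbf{22}, 60--65 (2003)

\bibitem{DinBen25}
Dinh, T.L., Bennecke, W., Jansen, G.S.M., Luke, D.R., Mathias, S.: Algorithmic approaches to avoiding bad local minima in nonconvex inconsistent feasibility. arXiv:2502.19052 (2025)

\bibitem{DinJanLuk25}
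Dinh, T.L., Jansen, G.S.M., Luke, D.R.: Cyclic relaxed Douglas--Rachford splitting for inconsistent nonconvex feasibility. arXiv:2502.12285 (2025)

\bibitem{GhaFeyJoh15}
Ghadimi, E., Feyzmahdavian, H.R., Johansson, M.: Global convergence of the heavy-ball method for convex optimization. In: Proc. European Control Conference, pp. 310--315 (2015)

\bibitem{HesLukNeu14}
Hesse, R., Luke, D.R., Neumann, P.: Alternating projections and Douglas--Rachford for sparse affine feasibility. IEEE Trans. Signal Process. \textbf{62}, 4868--4881 (2014). Numbering as in arXiv:1307.2009

\bibitem{LiPon16}
Li, G., Pong, T.K.: Douglas--Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems. Math. Program. \textbf{159}, 371--401 (2016)

\bibitem{Luk05}
Luke, D.R.: Relaxed averaged alternating reflections for diffraction imaging. Inverse Problems \textbf{21}, 37--50 (2005)

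\bibitem{Luk08}
Luke, D.R.: Finding best approximation pairs relative to a convex and prox-regular set in a Hilbert space. SIAM J. Optim. \textbf{19}, 714--739 (2008)

\bibitem{LukMar20}
Luke, D.R., Martins, A.-L.: Convergence analysis of the relaxed Douglas--Rachford algorithm. SIAM J. Optim. \textbf{30}, 542--584 (2020)

\bibitem{RudVer08}
Rudelson, M., Vershynin, R.: On sparse reconstruction from Fourier and Gaussian measurements. Comm. Pure Appl. Math. \textbf{61}, 1025--1045 (2008)

\bibitem{SheLia25}
Shen, Y., Liang, J.: A composed alternating relaxed projection algorithm for feasibility problem. arXiv:2504.11313 (2025)

\bibitem{Tha18}
Thao, N.H.: A convergent relaxation of the Douglas--Rachford algorithm. Comput. Optim. Appl. \textbf{70}, 841--863 (2018). arXiv:1709.05984

\bibitem{ThaSolVer21}
Thao, N.H., Soloviev, O., Verhaegen, M.: Convex combination of alternating projection and Douglas--Rachford operators for phase retrieval. Adv. Comput. Math. \textbf{47} (2021). arXiv:2002.01678

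\bibitem{ThePat20}
Themelis, A., Patrinos, P.: Douglas--Rachford splitting and ADMM for nonconvex optimization: tight convergence results. SIAM J. Optim. \textbf{30}, 149--181 (2020)

\bibitem{UscVan20}
Uschmajew, A., Vandereycken, B.: On critical points of quadratic low-rank matrix optimization problems. IMA J. Numer. Anal. \textbf{40}, 2626--2651 (2020)

\end{thebibliography}

\end{document}
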